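# MASC: Index-Free Masked Counting and the Multi-Point Complexity of Nonconvex Finite Sums

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimal variance reduction for a sum of $n$ nonconvex functions relies on component indices. We study an oracle that hides the index of a random component but evaluates that component at $B$ chosen points. Put $K=L\Delta/\varepsilon^2$. For individually smooth components, finding an $\varepsilon$-stationary point takes $\tilde\Theta(n^2+(n/B+\sqrt n)K)$ calls for every $2\le B\le n$. Under mean-squared smoothness, the coefficient of $K$ is $n/\sqrt B$ below $B\approx\sqrt n$ and $n^{3/4}/B^{1/4}$ above it. It therefore falls from $n^{3/4}$ to $n^{5/8}$ while $B$ changes by only a polylogarithmic factor. The upper bounds come from MASC, which recovers exact gradients through sparse masks whose supports can be reconstructed from the replies. The lower bounds apply to all randomized algorithms, for $K$ up to $\exp(n^{1/4})$.

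## 1 Introduction

A learner that samples from a finite population often does not know which member it has drawn. Anonymous clients and unenumerated data augmentation are examples. Consider

$$F(x)=\frac1n\sum_{i=1}^n f_i(x),\qquad x\in\mathbb R^d,$$

with $L$-smooth nonconvex components and initial gap at most $\Delta$. The goal is a point with $\|\nabla F(x)\|\le\varepsilon$. When indices are available, the optimal cost is $\Theta(n+\sqrt nK)$, where $K=L\Delta/\varepsilon^2$.

Arjevani, Daniely, Jegelka and Lin (2020) formalized the index-free setting. A call submits $B$ points and receives the values and gradients of one unnamed random component. They recover an exact gradient in $\tilde O(n^2)$ calls and use it, with $B=2$, to minimize convex sums. Inserting their estimator into SPIDER gives $\tilde O(n^2+nK)$ for nonconvex sums, while known lower bounds give $\Omega(n^2+\sqrt nK)$ for constant $B$. To our knowledge, neither this gap nor the role of $B$ has been resolved.

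> ***How many simultaneous query points does it take to replace a component index?***

Our index-free theme echoes ZO-COSMO (Zhang, Liu, Zhang and Xie, 2026). It removes coordinate indices from sparse messages by making their supports publicly reconstructible. Exact averaging then requires the messages to cover the target support, and this agreement can be local.

Our method treats components in a loosely analogous way. A list of *anchor* points, repeated in each counting call, groups components by their replies. At a new point, the components that deviate from their group form a sparse support, and any later call can reconstruct membership in it. Exact averaging reduces to counting on this support. Counting becomes much cheaper once a call has room for earlier points selected to cover that support, which happens at $B\approx\sqrt n$.

### 1.1 Contributions

- **Exact index-free averaging.** Masked Anchor Support Counting (MASC) has a one-time cost of $\tilde O(n^2)$ calls. Each exact gradient then costs $\tilde O(n^2/B)$ calls, or $\tilde O(n^{3/2}/\sqrt B)$ above the threshold.
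- **Matching optimization bounds.** We prove the rates in Table 1. In particular, hiding indices costs a factor $\sqrt n$ in the leading term for every constant $B\ge2$.
- **A separation and a jump.** The two smoothness classes have equal complexity with indices but differ polynomially without them. The mean-squared exponent is discontinuous at $B=n^{1/2}$.

**Table 1.** Optimal coefficient of $K$, up to logarithms. Every entry has an additional tight term $n^2$.

| Smoothness | $2\le B\ll\sqrt n$ | $\sqrt n\ll B\le n$ | Indexed rate reached at |
|---|---|---|---|
| Individual | $n/B$ | $\sqrt n$ | $B\approx\sqrt n$ |
| Mean-squared | $n/\sqrt B$ | $n^{3/4}/B^{1/4}$ | $B\approx n$ |

## 2 Related Work

**Nonconvex finite sums.** SPIDER (Fang et al., 2018) and PAGE (Li et al., 2021) attain the optimal indexed rate under mean-squared smoothness, using the recursive estimator of SARAH (Nguyen et al., 2017). Peng, Tang and Jia (2026) proved that the same rate is optimal under individual smoothness. Our optimizer uses this recursion, nested as in Zhou, Xu and Gu (2018). Its group control variates resemble those of Allen-Zhu, Yuan and Sridharan (2016), but the groups and their sizes must be learned from anonymous replies.

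**Hidden indices and multi-point oracles.** Arjevani (2017) proved an $\Omega(n^2)$ lower bound without indices. Recovering multiplicities by rounding empirical frequencies is due to Arjevani et al. (2020). For general bounded-variance oracles with mean-squared smoothness, two points per sample already attain the optimal rate (Arjevani et al., 2023). We show that finite populations behave differently. Our hard functions follow the chain method of Carmon et al. (2020), with noise confined to the current link as in Arjevani et al. (2023).

**Public supports and covering.** ZO-COSMO concerns decentralized zeroth-order communication and does not consider hidden components. Our method has loose analogues of its reconstructible supports, its distinction between global and local agreement, and its observation that a shared part should cancel before estimation. We use three classical combinatorial ideas: charging to the smaller part of a split (Hopcroft, 1971), separating $k$ objects with $k-1$ tests (Bondy, 1972), and cover-free families (Kautz and Singleton, 1964; Erdős, Frankl and Füredi, 1985). All proofs below are self-contained.

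## 3 Algorithm

Set

$$\lambda=\log(nK),\qquad u=\left\lceil\frac{4n\log_2n}{B}\right\rceil,\qquad\tau=\lceil\sqrt u\rceil .$$

A *labeling* is a function $g$ on $[n]$ whose value at the hidden index can be computed from the reply to one fixed call. Its nonempty level sets are its *classes*. We use two counting routines.

- **Tally$(g,s)$**, for $s\ge1$, repeats the call $\lceil Cns\lambda\rceil$ times. It estimates each class size by $n$ times its empirical frequency.
- **Split$(\mathcal P,g)$** takes a family $\mathcal P$ of disjoint sets of known sizes that can be recognized from the same call. It first tallies the classes of $g$ within these sets, with $s=1$. In each set, the class with the largest estimate is the *default*. Let $\hat s$ be the total estimate of the other classes. A second tally, with $s=\lceil2\hat s\rceil+1$, gives their sizes by rounding. Default sizes follow by subtraction.

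MASC keeps a growing anchor list $A$, initially empty. The classes of $i\mapsto(\nabla f_i(a))_{a\in A}$ are called *cells*. They form a partition $\mathcal P_A$, and their sizes are stored.

At a new point $x$, let $d_Z$ be the default gradient in cell $Z$. For $i\in Z$, define the *mask*

$$\phi_x(i)=\begin{cases}(Z,\nabla f_i(x)),&\nabla f_i(x)\ne d_Z,\\0,&\text{otherwise.}\end{cases}$$

Its support is $S_x$. Since $A$ only grows, any later call containing $A$ and $x$ can evaluate $\phi_x$. Moreover,

$$n\nabla F(x)=\sum_{Z\in\mathcal P_A}|Z|\,d_Z+\sum_{(Z,g)}\big|\{\phi_x=(Z,g)\}\big|\,(g-d_Z).\tag{1}$$

When $B\ge8u$, MASC also keeps a library $\mathcal L$ of earlier masks, initially empty. The joint level sets of these masks are *atoms*, and their value vectors and sizes are stored. An atom is *marked* if its vector is nonzero. A *piece* of $S_x$ is a nonempty intersection of an atom with a nonzero class of $\phi_x$.

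**Algorithm 1: MASC exact gradient at $x$**

1. **Screen.** Run the first tally of Split$(\mathcal P_A,\,i\mapsto\nabla f_i(x))$. If $\hat s>2u$, finish the split, append $x$ to $A$, and return (1).
2. **Direct count.** If $B<8u$, run Tally$(\phi_x,3u)$, round the estimates of the nonzero classes, and return (1).
3. **Cover.** Divide $\mathcal L$ into groups of $\lfloor B/4\rfloor$ masks, the last possibly smaller, and set $\mathcal D=\emptyset$. For each group $\mathcal G$, run Tally$((\phi_x,\mathcal D,\mathcal G),1)$. While a mask in $\mathcal G$ splits a class of $(\phi_x,\mathcal D)$ inside $S_x$, add one such mask to $\mathcal D$.
4. **Small pieces.** Run Tally$((\phi_x,\mathcal D),\tau)$. Round the estimates that are at most $2\tau$. Call the remaining pieces *large*.
5. **Large pieces.** For each marked atom $Z$ containing a large piece, run Split$(\{Z\},\phi_x)$. Let $m_Z$ be $|Z|$ minus the size of the largest class in $Z$. Count the large pieces of the unmarked atom by one more tally, with $s$ equal to one plus twice their estimated total. Let $m_0$ be their exact total.
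6. **Store.** If $w:=m_0+\sum_Zm_Z\ge\tau$, append $\phi_x$ to $\mathcal L$. Return (1).

For individually smooth components we also need a difference estimator. Given two screened points $x,y$, put $\delta_i=\nabla f_i(x)-\nabla f_i(y)$. One tally with $s=1$ selects a default value $\bar\delta_Z$ of $\delta$ in each cell. Then $R$ fresh calls give

$$\mathsf{Diff}_R(x,y)=\frac1n\sum_{Z\in\mathcal P_A}|Z|\,\bar\delta_Z+\frac1R\sum_{s=1}^R\big(\delta_{i_s}-\bar\delta_{Z(i_s)}\big).\tag{2}$$

**Algorithm 2: Index-free variance reduction**

The inputs are periods $p,q$, with $p$ dividing $q$, and a sample size $R$. Start at $x_0=0$. For $k<T=\lceil16K\rceil$:

1. If $q$ divides $k$, obtain $g_k=\nabla F(x_k)$ from Algorithm 1.
2. Otherwise, if $p$ divides $k$, apply only the screening step to $x_k$ and set $g_k=g_{k-p}+\mathsf{Diff}_R(x_k,x_{k-p})$.
3. Otherwise, let $g_k$ be $g_{k-1}$ plus the mean of $\nabla f_i(x_k)-\nabla f_i(x_{k-1})$ over $p$ fresh calls.
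4. Set $x_{k+1}=x_k-g_k/(2L)$.

Output a uniformly random point from $x_0,\dots,x_{T-1}$.

## 4 Theoretical Analysis

We first bound the cost of exact gradients, then derive the optimization rates and their converses.

### 4.1 Notation

Throughout, $2\le B\le n$ and $K\ge2$. The letters $C,c$ denote positive absolute constants. Tildes hide powers of $\lambda$. For a family $\mathcal P$ of disjoint sets, the *minority mass* of a labeling $g$ is

$$m(\mathcal P,g)=\sum_{Z\in\mathcal P}\Big(|Z|-\max_y|Z\cap\{g=y\}|\Big).$$

### 4.2 Assumptions

**Assumption 1.** The components are differentiable and $F(0)-\inf F\le\Delta$.

**Assumption 2 (mean-squared smoothness).** For all $x,y$,
$$\frac1n\sum_i\|\nabla f_i(x)-\nabla f_i(y)\|^2\le L^2\|x-y\|^2 .$$

**Assumption 3 (individual smoothness).** Every $\nabla f_i$ is $L$-Lipschitz.

### 4.3 Query Accounting

**Definition 1.** A call submits at most $B$ points simultaneously. The oracle draws a fresh uniform $i\in[n]$ and returns $f_i$ and $\nabla f_i$ at those points, without returning $i$. The algorithm knows $n,L,\Delta,\varepsilon$.

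Let $Q_{\rm ms}$ be the least number of calls with which a randomized algorithm finds an $\varepsilon$-stationary point with probability at least $2/3$, on every instance satisfying Assumptions 1 and 2, in every dimension. Define $Q_{\rm ind}$ in the same way using Assumptions 1 and 3.

As in Arjevani et al. (2020), replies are exact real vectors and can be compared for equality.

**Theorem 1.** Put $\nu=u$ if $B<8u$, and $\nu=\tau$ otherwise. With probability at least $0.99$, Algorithm 1 returns the exact gradients at $M\le17K$ adaptively chosen points using

$$O\big(\lambda n^2\log n+\lambda Mn\nu\big)$$

calls. The case $\nu=\tau$ applies whenever $B\ge8\sqrt{n\log_2n}$.

The proof is in Appendix A.3. It uses no smoothness.

### 4.4 Cancellation Within Cells

Equation (2) averages the shared part of each cell exactly, so only a sparse residual is sampled. Individual smoothness prevents this residual from carrying much variance.

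**Proposition 1.** Suppose Assumption 3 holds and all tallies satisfy the bound in Lemma 1. Conditional on the past, (2) is unbiased for $\nabla F(x)-\nabla F(y)$, with variance at most $48uL^2\|x-y\|^2/(nR)$.

The proof is in Appendix A.4.

### 4.5 Convergence Bound

**Theorem 2.** For all $2\le B\le n$,

$$Q_{\rm ind}=\tilde O\Big(n^2+\Big(\frac nB+\sqrt n\Big)K\Big),\qquad Q_{\rm ms}=\tilde O\Big(n^2+\frac{nK}{\sqrt B}\Big).$$

If $B\ge8\sqrt{n\log_2n}$, then also

$$Q_{\rm ms}=\tilde O\Big(n^2+\frac{n^{3/4}K}{B^{1/4}}\Big).$$

The proof is in Appendix A.5.

### 4.6 Matching Lower Bounds

**Theorem 3.** Let $n$ exceed an absolute constant and let $2\le K\le\exp(n^{1/4})$. For all $2\le B\le n$,

$$Q_{\rm ind}=\tilde\Omega\Big(n^2+\Big(\frac nB+\sqrt n\Big)K\Big),\qquad Q_{\rm ms}=\tilde\Omega\Big(n^2+\frac{n^{3/4}K}{B^{1/4}}\Big).$$

If $B\le c\sqrt n/\lambda$, then also

$$Q_{\rm ms}=\tilde\Omega\Big(n^2+\frac{nK}{\sqrt B}\Big).$$

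The proof occupies Appendices A.6–A.8.

**Remark.** Write $B=n^\beta$ and let $K\ge n^{3/2}$ be polynomial in $n$. Under mean-squared smoothness, the exponent of $n$ multiplying $K$ is $1-\beta/2$ for $\beta<1/2$ and $(3-\beta)/4$ for $\beta>1/2$.

The jump comes from covering. Global anchors leave a support of size about $n/B$. Below the threshold, the supports can be arranged so that no $B$ earlier ones cover most of the new one. Above it, a call has room for a separately chosen point for each member of the support.

## 5 Conclusion

Simultaneous queries can replace component indices in nonconvex finite sums, but polynomially many are needed. Recovering the indexed coefficient $\sqrt n$ takes about $\sqrt n$ points per call under individual smoothness and about $n$ under mean-squared smoothness.

The bounds match up to logarithms. The one exception is the polylogarithmic window around $B=\sqrt n$ in the mean-squared case, where we do not determine the shape of the jump. The results concern oracle complexity with exact replies, and they do not address $B=1$.

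## A Proofs

### A.1 Proof Structure

For the upper bounds, every expensive count refines a stored partition, and a potential limits the total amount of refinement. For the lower bounds, a chain forces the algorithm to estimate many hidden averages in sequence. Three support designs make each estimate expensive.

### A.2 Counting Primitives

**Lemma 1.** For a sufficiently large constant in Tally, the following holds except with probability $(nK)^{-C'}$, where $C'$ is any prescribed constant. Every class of size $k$ has an estimate satisfying

$$|\hat k-k|\le\tfrac18\sqrt{k/s}.\tag{3}$$

*Proof.* With $N$ calls, the observed count is binomial with mean $Nk/n$. Chernoff's bound at relative deviation $1/(8\sqrt{ks})$ gives failure probability at most $2e^{-N/(192ns)}$. There are at most $n$ classes. ∎

Under (3), every class is observed and has relative error at most $1/8$. Rounding is exact if $k\le s$. It is also exact if $\hat k\le2s$, since then $k\le16s/7$.

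The algorithms use $O(nK)$ tallies. We analyze an ideal run in which a tally that violates (3) is replaced by the true counts. The actual run, aborted if it exceeds its call budget, agrees with the ideal run with probability at least $0.99$. This coupling involves no conditioning, so fresh samples in the ideal run remain uniform and independent of the past.

**Lemma 2.** Let $m=m(\mathcal P,g)$, and let $S$ be the union of the non-default classes in Split. Then $m\le|S|\le9m/7$. Split returns exact sizes in $O(n\lambda(1+m))$ calls.

*Proof.* The lower bound is immediate. Consider a set $Z$ with minority mass $m_Z$. Suppose its largest class has size $k_1$ and a different class, of size $k_2$, is chosen as default. By (3), $k_1\le9k_2/7$. Since $k_2\le m_Z$,

$$|Z|-k_2=m_Z+k_1-k_2\le9m_Z/7 .$$

Summing over $Z$ gives the upper bound. Also $7|S|/8\le\hat s\le9|S|/8$, so the second tally has $|S|\le s=O(1+m)$. ∎

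**Lemma 3.** For a partition $\mathcal P$ of $[n]$, define
$$H(\mathcal P)=\sum_{Z\in\mathcal P}|Z|\log_2(n/|Z|)\in[0,n\log_2n].$$
Refining $\mathcal P$ by $g$ increases $H$ by at least $m(\mathcal P,g)$. Refining $\mathcal P$ never increases the minority mass of any labeling.

*Proof.* In each set, every element outside a fixed largest class moves to a set of at most half the size. This proves the first claim. For the second, when $Z$ is divided, the sizes of the largest classes in its parts sum to at least the size of the largest class in $Z$. ∎

### A.3 Proof of Theorem 1

**Anchors.** If screening appends $x$, then Lemma 2 gives $m\ge\frac79\cdot\frac89\,\hat s>u$. By Lemma 3, the minority masses of all appended points sum to at most $n\log_2n$. Hence

$$|A|\le n\log_2n/u\le B/4,$$

and all these splits together cost $O(\lambda n^2\log n)$. Each split supplies the new cell sizes. The inequality $|A|+2\le B$ holds for all $B\ge2$.

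If $x$ is not appended, then $|S_x|\le16u/7\le3u$, and screening costs $O(n\lambda)$. Step 2 counts every nonzero class exactly in $O(n\lambda u)$ calls. This proves the case $B<8u$. Assume from now on that $B\ge8u$.

**Covering the support.** Each tally in step 3 lists all value tuples that occur on $S_x$. The algorithm can therefore decide which masks split a class. Each addition to $\mathcal D$ increases the number of classes in $S_x$, so $|\mathcal D|\le3u$. A call uses at most

$$|A|+1+|\mathcal D|+|\mathcal G|\le B/2+1+3u\le B$$

points.

Once a group has been processed, its masks are known functions of $(\phi_x,\mathcal D)$ on $S_x$. At the end of step 3, the classes of $(\phi_x,\mathcal D)$ in $S_x$ are therefore exactly the pieces, and the atom containing each piece is known.

**Counting the pieces.** Step 4 is exact on the pieces that it rounds. Each large piece has more than $\tau$ elements, so there are at most $3u/\tau\le3\tau$ of them.

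Let $Z$ be a marked atom. It lies in the support of some $\phi\in\mathcal L$, and that support consists of at most $3u$ atoms. For each of the other atoms in it, use the stored vectors to choose one mask that distinguishes that atom from $Z$. Together with $\phi$, this gives at most $3u$ masks that recognize $Z$. Thus Split$(\{Z\},\phi_x)$ needs at most $B$ points per call, and it costs $O(n\lambda(1+m_Z))$ calls.

The final tally has $m_0\le s=O(1+m_0)$, so it counts the remaining pieces exactly. Steps 4 and 5 cost $O(n\lambda(\tau+w))$ in total. All piece sizes are now known, which determines (1).

**Library growth.** If $\phi_x$ is stored, the new atoms are the pieces and the nonempty sets $Z\setminus S_x$. Their vectors are known, and the sizes of the latter follow by subtraction.

Consider $H$ of the atom partition plus the number of elements in marked atoms. This potential is at most $2n\log_2n$. Storing $\phi_x$ increases its first term by at least $\sum_Zm_Z$ and its second term by at least $m_0$. The values $w$ of stored masks therefore sum to at most $2n\log_2n$. Each is at least $\tau$, so

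$$|\mathcal L|\le2n\log_2n/\tau\le B\tau/2 .$$

Step 3 consequently has $O(\tau)$ groups and costs $O(n\lambda\tau)$. A mask that is not stored has $w<\tau$. Summing over the $M$ points gives the stated cost.

Finally, $8\sqrt{n\log_2n}\le B\le n$ implies $B\ge16$ and $u\le B/16+1\le B/8$. ∎

### A.4 Proof of Proposition 1

The cell sizes are exact, so (2) is unbiased. After screening, the gradient labeling at each of $x$ and $y$ has minority mass at most $3u$. By Lemma 3, this remains true as $A$ grows.

Within a cell, $\delta$ is constant on the intersection of the two largest gradient classes, one for $x$ and one for $y$. Hence $m(\mathcal P_A,\delta)\le6u$. By Lemma 2, at most $12u$ residuals $\delta_i-\bar\delta_{Z(i)}$ are nonzero. Each has norm at most $2L\|x-y\|$, because $\bar\delta_Z$ is itself one of the vectors $\delta_i$. The variance is at most

$$\frac1R\cdot\frac{12u}{n}\cdot4L^2\|x-y\|^2 .\qquad∎$$

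### A.5 Proof of Theorem 2

Under Assumption 2, take $p=q=\lceil\sqrt{n\nu}\rceil$, so that step 2 of Algorithm 2 never occurs. Under Assumption 3, take

$$p=\lceil\sqrt n\rceil,\qquad q=p^2,\qquad R=\lceil48upq/n\rceil .$$

Write $e_k=g_k-\nabla F(x_k)$ and $D_k=\mathbb E\|x_{k+1}-x_k\|^2$. An update in step 3 adds a conditionally centered error with second moment at most $L^2D_{k-1}/p$. By Proposition 1 and Cauchy–Schwarz, an update in step 2 adds one with second moment at most

$$\frac{48upL^2}{nR}\sum_{s=k-p}^{k-1}D_s\le\frac{L^2}q\sum_{s=k-p}^{k-1}D_s .$$

These errors are orthogonal in $L^2$. An error of the first kind appears in at most $p$ of the vectors $e_k$, and one of the second kind appears in at most $q$. Therefore

$$\sum_{k<T}\mathbb E\|e_k\|^2\le2L^2\sum_{k<T}D_k=\frac12\sum_{k<T}\mathbb E\|g_k\|^2 .\tag{4}$$

Under either assumption $F$ is $L$-smooth, so

$$F(x_{k+1})\le F(x_k)-\frac1{4L}\Big(\|\nabla F(x_k)\|^2+\tfrac12\|g_k\|^2-\|e_k\|^2\Big).$$

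Summing and applying (4) gives $\sum_{k<T}\mathbb E\|\nabla F(x_k)\|^2\le4L\Delta$. The output has expected squared gradient norm at most $\varepsilon^2/4$. By Markov's inequality and the coupling in A.2, it is $\varepsilon$-stationary with probability at least $0.74$.

Under Assumption 2, the number of calls is

$$O\big(\lambda n^2\log n+\lambda n\nu(1+T/q)+Tp\big)=\tilde O(n^2+K\sqrt{n\nu}).$$

Under Assumption 3, step 2 adds $O((T/p)(R+n\lambda))$ calls. Any anchors that it appends are charged to the same potential as in A.3. Since $\nu\le u$, $q\ge n$ and $R/p=O(u)$, the total is $\tilde O(n^2+K(u+\sqrt n))$. Substituting the values of $u$ and $\nu$ completes the proof. ∎

### A.6 A Chain of Hidden Averages

Let $x=(x_1,\dots,x_J)\in(\mathbb R^r)^J$. Level $j$ has a sign vector $\theta_j\in\{\pm1\}^r$ and *labels* $\xi_{ij}\in\mathbb R^r$ satisfying

$$\frac1n\sum_i\xi_{ij}=v_j:=\theta_j/\sqrt r .\tag{5}$$

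Fix a nondecreasing $C^\infty$ function $\chi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Define

$$\psi(z)=\chi(4z-3),\qquad\omega(z)=\chi(4z-2),\qquad\rho(y)=\big(1-\chi(\|y\|-3)\big)y .$$

The map $\rho$ is the identity on the ball of radius $3$, and $\|\rho\|\le4$. Its first two derivatives are bounded independently of $r$.

Put $z_0=1$ and $z_j=\langle v_j,\rho(x_j)\rangle$. For a sufficiently large absolute constant $C_0$, set

$$F(x)=-\sum_{j=1}^J\psi(z_{j-1})(4+z_j)+C_0\sum_{j=1}^J(\|x_j\|-2)_+^2,$$

$$f_i(x)=F(x)-\sum_{j=1}^J\Theta_j(x)\langle\xi_{ij}-v_j,\rho(x_j)\rangle,$$

where

$$\Theta_j=\psi(z_{j-1})\Big[1-\chi\Big(\sum_{k\ge j}\omega(z_k)\Big)\Big].$$

By (5), the components average to $F$. We say that $x$ *hits* level $j$ if $z_j(x)\ge1/2$.

**Lemma 4.**

1. $F(0)-\inf F\le8J$. If $x$ does not hit level $J$, then $\|\nabla F(x)\|\ge\sqrt3/2$.
2. The individual smoothness constant is at most $C\max_{i,j}\|\xi_{ij}\|$. The mean-squared constant is at most $C\max_j(\frac1n\sum_i\|\xi_{ij}\|^2)^{1/2}$.
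3. For each $j$ there is a *stage-$j$ rule* that computes a reply at $x$ from $v_1,\dots,v_{j-1}$ and one label $\xi_{ik}$. The level $k\le j$ is determined by $x$ and $v_1,\dots,v_{j-1}$. The reply equals $(f_i(x),\nabla f_i(x))$ whenever $x$ hits none of the levels $j,\dots,J$.

*Proof.* (1) We have $F(0)\le0$ and $F\ge-8J$. If $z_J<1/2$, let $j$ be the first index with $z_j<1$. Then

$$\nabla_{x_j}F=-a\,D\rho(x_j)^\top v_j+2C_0(\|x_j\|-2)_+\frac{x_j}{\|x_j\|},$$

where $a=1+\psi'(z_j)(4+z_{j+1})\in[1,C]$, or $a=1$ if $j=J$. There are three cases.

- If $\|x_j\|\le2$, the norm is $a\ge1$.
- If $2<\|x_j\|\le3$, then $D\rho=I$ and $\langle v_j,x_j\rangle/\|x_j\|<1/2$. The distance from $av_j$ to the ray through $x_j$ is at least $\sqrt3/2$.
- If $\|x_j\|>3$, the norm is at least $2C_0-C\ge1$.

(2) The chain part of $F$ has a block-tridiagonal Hessian with bounded blocks. The squared distance to a ball has a $2$-Lipschitz gradient. Hence $F$ is $C$-smooth.

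Let $j(x)$ be the largest $j\in[J]$ with $z_{j-1}>3/4$. For $j>j(x)$, the function $\psi$ and all its derivatives vanish at $z_{j-1}$. For $j<j(x)$, the sum inside $\Theta_j$ contains $\omega(z_{j(x)-1})=1$, so $1-\chi$ and all its derivatives vanish at that sum. Only level $j(x)$ therefore contributes to the value, gradient and Hessian of $f_i-F$ at $x$.

Let $\Sigma=\sum_{k\ge j}\omega(z_k)$. Its Hessian is block diagonal with bounded blocks. Nonnegativity of $\omega$ implies $(\omega')^2\le2\|\omega''\|_\infty\omega$, so $\|\nabla\Sigma\|^2\le C\Sigma$. The derivatives of $\chi$ vanish unless $\Sigma\le1$. Thus $\Theta_j$ has bounded first and second derivatives, and

$$\|\nabla^2(f_i-F)(x)\|\le C\big(1+\|\xi_{i,j(x)}\|\big).$$

Integrate along a segment. Since $j(x)$ does not depend on $i$, Jensen's inequality also gives the mean-squared bound. The additive $1$ is absorbed because, by (5), the root-mean-square label norm is at least $1$.

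(3) Suppose $x$ hits none of the levels $j,\dots,J$. Near $x$, the chain and noise terms above level $j$ vanish, as does $\omega(z_k)$ for every $k\ge j$. The chain and noise terms at level $j$ add up to

$$-\psi(z_{j-1})\big(4+\langle\xi_{ij},\rho(x_j)\rangle\big),$$

in which $v_j$ has cancelled. Define the stage-$j$ rule at every point as the value and gradient of this truncated expression for $f_i$. By the argument in (2), it uses only the label at the largest $k\le j$ with $z_{k-1}>3/4$. ∎

For a uniform sign vector $\theta_j$ and a point $x$ independent of it, Hoeffding's inequality gives

$$\Pr(x\text{ hits level }j)\le e^{-r/128}.\tag{6}$$

### A.7 Hidden Supports

Assume the conditions of Theorem 3 and $J\le K$. All levels are drawn independently, with uniform sign vectors.

In Designs I and II, let $r=\lceil C_1\lambda\rceil$ for a large constant $C_1$, and let $t$ be the integer in the table below. Fix the following disjoint buckets in $[n]$.

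- For each of the $2r$ labels $\pm(n/\sqrt r)e_l$, there are $t$ *background* buckets of size $h=\lfloor n/(4rt)\rfloor$.
- For each $l\in[r]$, there is one *signal* bucket of size $\lfloor n/(2r)\rfloor$.

At each level, choose one uniform *member* from every bucket, independently. A background member receives the label of its bucket. The member of signal bucket $l$ receives $\theta_{j,l}(n/\sqrt r)e_l$. All other labels are zero. The background labels cancel, so (5) holds. Every label has norm at most $n$, and the mean squared label norm is $n(2t+1)$.

In Design III, take $r=n$ and $\xi_{ij}=\sqrt n\,\theta_{j,i}e_i$.

| Design | Range | $t$ | $N$ |
|---|---|---|---|
| I | $B\le\sqrt n/(8r)$ | $\lfloor n/(64rB)\rfloor$ | $\lfloor nt/(C_2r^3)\rfloor$ |
| II | $B\le n/(64r)$ | $\lfloor\sqrt{n/(64rB)}\rfloor$ | $\lfloor nt/(C_2r^3)\rfloor$ |
| III | $B\le n$ | not used | $\lfloor n/256\rfloor$ |

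Here $C_2$ is another large constant. The bound on $K$ ensures $N\ge1$. Design I has $t\ge Br$ and $h\ge16B$. Design II has $h\ge16tB$.

**Lemma 5.** Suppose an algorithm knows all levels below $j$ and is answered by the stage-$j$ rule. In each design, the probability that one of its first $N$ calls contains a point hitting level $j$ is at most $1/10$.

*Proof.* **Design III.** Reveal every sampled index and its sign. At most $N$ signs are revealed, and they contribute at most $4\sqrt{N/n}\le1/4$ to $z_j$. The other signs remain independent and uniform, so they contribute at least $1/4$ with probability at most $e^{-n/512}$. A union bound over $NB$ points proves the claim.

**A stronger oracle for Designs I and II.** A call reads at most $B$ earlier levels. Its *cover* $\mathcal C$ is the set of members at those levels. The algorithm knows $\mathcal C$, which has at most $B$ elements in each bucket. In particular, $|\mathcal C|\le3rtB\le3n/64$.

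If the sampled index is in $\mathcal C$, reveal the index and its level-$j$ label. Otherwise reveal only its level-$j$ label; its labels at the earlier levels being read are then all zero. This information suffices to compute the reply.

Call a level-$j$ background member *known* once its index has been revealed as a member. In Design I, reveal all background members at the start. For a nonzero label $y$, let $k_y$ and $k'_y$ count the known and unknown background members with that label in the current cover. The probability of an uncovered draw with label $y$ is

$$(t-k_y-k'_y+s_y)/n,\tag{7}$$

where $s_y\in\{0,1\}$ indicates an uncovered signal member with label $y$.

**A null experiment.** Define a second experiment with two changes. A covered signal member is reported with label zero. An uncovered draw receives an independently generated label, chosen so that (7) becomes $(t-k_y)/n$, with the remaining probability assigned to zero. Replies in this experiment do not depend on $\theta_j$ or on the signal members.

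Stop either experiment at the first of the following *bad events*:

1. a submitted point hits level $j$;
2. a covered signal member is drawn, in which case we stop before its label is reported;
3. a submitted call has $k_y>t/2$ or $k'_y>r$ for some $y$.

Fix the level data and a history that has not stopped. Covered draws have the same law in both experiments. For an uncovered nonzero label, the two probabilities differ by at most $r/n$, and the null probability is at least $t/(2n)$. For the uncovered zero label, they differ by at most $2r^2/n$, and the null probability is at least $1/2$. The one-call $\chi^2$ divergence from the null experiment is therefore at most

$$\frac{4r^3}{nt}+\frac{8r^4}{n^2}\le\frac{12r^3}{nt}.$$

Relative entropy is at most $\chi^2$. By its chain rule and Pinsker's inequality, the joint laws of the level data and the stopped transcript differ by at most $\sqrt{6/C_2}\le1/20$ in total variation. It remains to show that a bad event has probability at most $1/20$ in the null experiment. For this purpose we may let that experiment run without stopping.

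**Events 1 and 2.** By (6), event 1 has probability at most $NBe^{-r/128}$. The covers are independent of the signal members, and each signal bucket has at least $n/(4r)$ elements. Event 2 thus has probability at most

$$N\cdot\frac rn\cdot\frac{4rB}n\le\frac1{C_2}.$$

**Event 3 in Design I.** Here $k'_y=0$. There are at most $J^B$ possible covers, and all are determined by the earlier levels. A fixed cover contains each background member independently with probability at most $B/h\le1/16$. Hence

$$\Pr(k_y>t/2)\le2^t\,16^{-t/2}=2^{-t}.$$

A union bound over all covers and labels gives $2rJ^B2^{-t}\le2r(J2^{-r})^B$.

**Event 3 in Design II.** For any $k$ fixed background buckets and any fixed call number,

$$\Pr(\text{all }k\text{ members are unknown and covered at that call})\le(B/h)^k .\tag{8}$$

To prove this, run a copy of the null experiment with the same randomness, but always report these $k$ members with label zero. The covers in the copy are independent of the positions of these members. The two runs agree as long as all $k$ members are unknown, because the law of an uncovered reply depends only on known members. The event in (8) therefore implies that all $k$ members lie in the cover of the copy, which has probability at most $(B/h)^k$.

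By (8) and $tB\le h$, each call satisfies

$$\Pr(k'_y>r)\le\binom tr(B/h)^r\le1/r! .$$

A member becomes known only by being drawn while covered. By (8) with $k=1$, the expected number of members with label $y$ that become known is at most $tNB/(hn)\le t/(C_2r^3)$. Markov's inequality and a union bound show that event 3 has probability at most

$$\frac{2rN}{r!}+\frac4{C_2r^2}.$$

We have $N\le n^2$, $B\le n$ and $J\le K$. For large $C_1$ and $C_2$, the probabilities of the three events sum to at most $1/20$ in either design. ∎

### A.8 Proof of Theorem 3

**The additive term.** This is the counting argument of Arjevani (2017), adapted to stationarity. In one dimension, let

$$f_i(x)=Lx^2/2+2n\varepsilon s_ix .$$

Take $s_i=\pm1$, except for one zero when $n$ is even, with $\sum_is_i=\theta\in\{\pm1\}$. The initial gap is $2\varepsilon^2/L\le\Delta$. Since $F'(x)=Lx+2\varepsilon\theta$, an $\varepsilon$-stationary point determines $\theta$.

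A call reveals only $s_i$, and the two possible laws of $s_i$ have relative entropy $O(n^{-2})$. Success with probability $2/3$ therefore requires $\Omega(n^2)$ calls.

**Passing the chain.** Fix a design and $1\le J\le K$. We show that an algorithm making fewer than $JN/2$ calls outputs a point hitting level $J$ with probability below $1/4$. By fixing its coins, we may assume that it is deterministic. Treat its output as one more call, and append arbitrary calls after that.

Define a staged run with a counter starting at $1$. When a submitted call hits the current level, increase the counter by one, and stop if it exceeds $J$. Answer each call by the rule for the resulting counter value.

A call *skips* if it hits a level above the counter value at its submission. Until a skip occurs or the run stops, Lemma 4(3) shows that the staged run agrees with the true run.

Consider the event that a given call is submitted at counter value $j$. This event, and the call on it, depend only on levels $1,\dots,j$ and on the sampled indices. By (6), the probability of a skip up to and including the output is at most

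$$(JN/2+1)\,BJ^2e^{-r/128}\le1/100 .$$

Call a stage *short* if it ends after fewer than $N$ calls have been answered in it. When stage $j$ starts, level $j$ is independent of the history and of the first call of that stage. By Lemma 5, each stage is short with probability at most $1/10$. By Markov's inequality, more than $J/2$ stages are short with probability at most $1/5$.

Without a skip, hitting level $J$ requires all stages to end. Doing so in fewer than $JN/2$ calls requires more than $J/2$ short stages. The total probability is therefore at most $1/5+1/100<1/4$.

**Scaling.** Let $\sigma\ge1$ be the relevant smoothness bound from Lemma 4(2). Set

$$\gamma=\frac{2\varepsilon\sigma}L,\qquad\tilde f_i(x)=\frac{L\gamma^2}\sigma f_i(x/\gamma),\qquad J=\left\lfloor\frac K{32\sigma}\right\rfloor .$$

The scaled instance has smoothness constant $L$ and initial gap at most $32\sigma J\varepsilon^2/L\le\Delta$. Its gradient norm exceeds $\varepsilon$ unless $x/\gamma$ hits level $J$.

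If $J\ge1$, any successful algorithm needs $\Omega(KN/\sigma)$ calls. If $J=0$, then $KN/\sigma<32n^2$, and the same conclusion follows from the additive term. The four choices below give the required bounds.

| Design | Smoothness | $\sigma$ | Order of $KN/\sigma$ |
|---|---|---|---|
| I | Individual | $Cn$ | $Kn/(B\lambda^4)$ |
| I | Mean-squared | $C\sqrt{nt}$ | $Kn/(\sqrt B\,\lambda^{7/2})$ |
| II | Mean-squared | $C\sqrt{nt}$ | $Kn^{3/4}/(B^{1/4}\lambda^{13/4})$ |
| III | Both | $C\sqrt n$ | $K\sqrt n$ |

Outside the range of Design I, $n/B=O(\lambda\sqrt n)$. Outside the range of Design II, $n^{3/4}/B^{1/4}=O(\lambda^{1/4}\sqrt n)$. Design III covers both remaining cases. Taking the maximum of the applicable bounds and $\Omega(n^2)$ proves the theorem. ∎
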